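# The Critical Entropy for Adaptive Stabilization of Lifted Nonlinear Systems with Arbitrarily Fast Time Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unknown time variation feedback can tolerate in a class of lifted nonlinear systems. The state is measured, and the dynamics combine $r$ known, globally Lipschitz observables with bounded unknown coefficients that may jump at every step. We assume that a controller knowing the coefficients could contract the state by a factor $\rho<1$ over each horizon of $H\ge2$ steps, and that a wrong input expands it by at most $\Lambda>1$. One certainty-equivalence controller then achieves exponential input-to-state stability, without any excitation condition, whenever the topological entropy of the coefficients is at most a given number below
$$h^*=\frac1H\,\ln\frac{rH}{rH-1}\cdot\frac{\ln(1/\rho)}{\ln(\Lambda/\rho)}.$$
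For deterministic feedback this threshold is exact over the class, and so is the decay rate we obtain. For almost-sure convergence without additive disturbances, randomization increases the tolerable entropy by a factor asymptotic to $\ln(rH)$. A nearly matching converse holds for every individual compact invertible exosystem. Consequently, learning can replace measurement of such an exosystem, for all plants considered, if and only if its entropy is zero.

**Keywords:** Nonlinear time-varying system; Koopman lifting; Adaptive control; Topological entropy; Fundamental limits.

## 1. Introduction

Koopman methods describe nonlinear dynamics by a matrix acting on a dictionary of observables [2]. When the plant changes with time, this matrix must be learned during operation [1,3,4]. The usual approach is to trust recent data and forget the rest.

Zhang, Ren, Duan, Sun and Chen [1] combine a sliding data window with predictive control. Their stability result is stated with respect to the error of the current model, and so leaves open when learning can keep that error under control. They also ask whether replacing old data by new data must improve prediction, and give a periodic example in which it does not. That example suggests that the difficulty of adaptation lies in how often the plant does something new, rather than in how fast it changes.

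Existing discrete-time guarantees mostly restrict speed. They require slow drift, rare jumps, or a small parameter range [5–8]. Periodic parameters of unknown period have been treated by exploiting periodicity [9]. For linear systems with hidden Markov jumps and known transition probabilities, Xue, Guo and Huang [10] showed that the capability of adaptation depends on the uncertainty of the jumps.

We give an exact limit for nonlinear plants without a model of the variation. The contributions are the following.

- First, for the class in Section 2, we construct a controller that achieves input-to-state stability (ISS) below the entropy threshold $h^*$. It needs no period, drift bound, rank condition or convex parameter set. We prove that no deterministic controller has a better threshold or decay rate over this class (Theorems 1 and 3).
- Second, we bound the best almost-sure decay rate of randomized feedback for each compact invertible exosystem. The bounds depend on the exosystem only through its entropy. They determine the worst-case frequency of failed horizons up to the factor $rH/(rH-1)$ (Theorems 2 and 4).
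- Third, we show that zero entropy characterizes the exosystems that never need to be measured (Corollary 2). For Lipschitz plants with radial limits at zero and infinity, sufficiently small entropy permits stabilization even without a known dictionary (Proposition 1).

Compared with [1], our ISS bound involves only exogenous disturbances. Compared with [5–9], the coefficients may be large, fast and aperiodic at once. Compared with [10], no modes or statistics are supplied. Feedback entropy [11] measures the communication needed to control a known plant, whereas here the measurements are exact and the plant is unknown.

Several tools are borrowed. Model-selection mistake bounds for nonlinear control appear in [12]. Our weights combine universal prediction [13] with fixed-share restarts [14], and the elimination count follows halving with bandit feedback [15]. We also use barycentric spanners [16], and the information-ratio and minimax arguments of [17,18].

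Section 2 states the problem. Section 3 develops the learning rule, and Section 4 gives the controllers. Section 5 presents an extremal system and the converse theorems. Section 6 concludes, and the appendices contain the proofs.

*Notation.* Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ is the induced norm. State-input pairs carry the norm $|x|+|u|$. For an input string $U$, $|U|=\max_t|u_t|$. Logarithms are natural, and $\mathrm{Ent}$ denotes Shannon entropy.

## 2. Problem formulation

Consider
$$x_{k+1}=f(x_k,u_k,k)+\Theta_k\,g(x_k,u_k,k)+e_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The nominal map $f$ and the dictionary $g$, with values in $\mathbb R^r$, are known. The matrices $\Theta_k\in\mathbb R^{n\times r}$ are unknown. The residual satisfies
$$|e_k|\le\varepsilon(|x_k|+|u_k|)+d_k,\tag{2}$$
where the disturbance levels $d_k\ge0$ are also unknown.

A lifted linear model corresponds to $f=0$, $g=(x,u)$ and $\Theta_k=[A_k\ B_k]$. In general, (1) does not require a Koopman-invariant dictionary.

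A *controller* chooses $u_k$ as a measurable function of $x_0,\dots,x_k$. A *randomized controller* may also use an independent random seed.

Fix an integer $H\ge2$ and constants $M\ge1$ and $0<\rho<1<\Lambda$.

**Assumption 1.** The maps $f$ and $g$ vanish at $(x,u)=0$, are $M$-Lipschitz in $(x,u)$, and are constant or $H$-periodic in $k$.

Divide time into *blocks* of $H$ steps. A *word* is a tuple $b=(\Theta^b_0,\dots,\Theta^b_{H-1})$ of matrices of norm at most $M$. Let $X_t(x,U,b)$ be the residual-free state $t$ steps into a block, starting from $x$ with inputs $U$ and coefficients $b$. Each map $f+\Theta^b_tg$ is $\ell$-Lipschitz, where $\ell=M+M^2$.

A word $b$ is *admissible* if, for every $x$:

1. some $U$ with $|U|\le M|x|$ gives $|X_H(x,U,b)|\le\rho|x|$;
2. every $U$ with $|U|\le M|x|$ gives $|X_H(x,U,b)|\le\Lambda|x|$.

Write $U^b(x)$ for the lexicographically first input satisfying the first condition, and call it the *plan* of $b$.

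**Assumption 2.** Every word $\theta_j=(\Theta_{jH},\dots,\Theta_{jH+H-1})$ is admissible.

**Remark 1.** Under Assumption 1, the second condition always holds for some $\Lambda$. The first holds for suitable $H$ and $M$ whenever a controller knowing the whole sequence can make states and inputs decay uniformly exponentially. That controller may use future coefficients, and the frozen plants need not be stabilizable.

Measure distances between words, and between strings of words, by the largest matrix-norm difference. Let $\mathcal N(L,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\{(\theta_j,\dots,\theta_{j+L-1}):j\ge0\}$. This number is submultiplicative in $L$. The *entropy* per time step is
$$h_\varepsilon(\theta)=\lim_{L\to\infty}\frac{\ln\mathcal N(L,\varepsilon)}{LH},\qquad h(\theta)=\sup_{\varepsilon>0}h_\varepsilon(\theta).$$

An *exosystem* is a homeomorphism $T$ of a compact metric space $\Omega$. It *drives* the coefficients if
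$$\Theta_k=\Theta(T^k\omega,k),\tag{3}$$
where $\Theta$ is continuous in its first argument and periodic in its second. Uniform continuity then gives $h(\theta)\le h_{\rm top}(T)$.

**Remark 2.** Periodic and almost periodic sequences have zero entropy, as do chirps such as $\cos(\alpha k^2)$. Slow variation is also covered. If $\|\Theta_{k+1}-\Theta_k\|\le v$, then quantizing one sample every $\lfloor\varepsilon/(4v)\rfloor$ steps shows that $h_\varepsilon=O(v)$ for fixed $\varepsilon$.

We have two **objectives**:

1. Find the best $\lambda$ for which one controller guarantees
$$|x_k|\le C\lambda^{k/H}|x_0|+C\max_{i<k}\lambda^{(k-i)/H}d_i\tag{4}$$
for every sequence of entropy at most $h$. The constant $C$ may depend on the sequence, but not on $x_0$ or the residuals. For $\lambda<1$, this is exponential ISS with a linear gain.
2. Determine the cost of not measuring a given exosystem.

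The answers use the quantities
$$N=rH,\qquad \kappa_0=\ln\frac N{N-1},\qquad \kappa_1=\kappa_0+\frac{\ln(N-1)}N,$$
$$\varphi_i(h)=\min\{1,Hh/\kappa_i\},\qquad R(\varphi)=\rho^{1-\varphi}\Lambda^{\varphi}.$$
Here $\kappa_1$ is the entropy of a coin with bias $1/N$. The number $R(\varphi)$ is the growth per block when a fraction $\varphi$ of the blocks fail.

## 3. Online learning of the time variation

The learner keeps weights on possible futures of the coefficients. We first show that entropy limits how quickly observations can eliminate these futures. We then select a model whose failure must eliminate a definite fraction of them.

### 3.1 Preliminaries

Let $\mathcal A$ be a finite $\varepsilon$-net of the admissible words, consisting of admissible words. Enumerate as $W_1,W_2,\dots$ all finite nonempty sets $W\subset\mathcal A^L$, $L\ge1$. Let $\pi^{(i)}$ be the law of an infinite concatenation of independent uniform strings from $W_i$. The prior is
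$$\pi_0=\sum_{i\ge1}2^{-i}\pi^{(i)}.$$

At block $j$ the learner holds a probability measure $\pi_j$ on infinite strings. Its first marginal, denoted $p_j$, weights the candidates for the current word.

### 3.2 Iterative update of the weights

Fix $\delta,\sigma>0$. After applying $U$ from $x=x_{jH}$, form the set of surviving words and its weight:
$$S_j=\Big\{b\in\mathcal A:\max_{t\le H}|X_t(x,U,b)-x_{jH+t}|\le\delta|x|\Big\},\qquad Z_j=p_j(S_j).\tag{5}$$
If $x=0$, take $S_j=\mathcal A$ instead.

Condition $\pi_j$ on its first word lying in $S_j$, and delete that word. Call the resulting law $\pi_j^+$, with $\pi_j^+=\pi_0$ if $Z_j=0$. Set
$$\pi_{j+1}=e^{-\sigma}\pi_j^++(1-e^{-\sigma})\pi_0.\tag{6}$$
A recurring pattern thus keeps its weight while it predicts well, however old it is. The second term allows recovery after corrupted data.

**Lemma 1 (Information budget).** *Suppose Assumption 2 holds and $h_\varepsilon(\theta)\le h$. There is a constant $C_\theta$ with the following property. For each $i$ there are words $b_i,b_{i+1},\ldots\in\mathcal A$, independent of the observations, with $b_l$ within $2\varepsilon$ of $\theta_l$, such that*
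$$\sum_{l=i}^{j-1}\ln\frac1{Z_l}\le C_\theta+(Hh+2\sigma)(j-i)\tag{7}$$
*whenever $b_l\in S_l$ for $i\le l<j$. This also holds for countable $\mathcal A$.*

Appendix A contains the proof.

### 3.3 Selection mechanisms

Fix $x\ne0$. The plan of a word $a$ defines a pseudometric
$$D_a(b,b')=\frac1{|x|}\max_{t\le H}\big|X_t(x,U^a(x),b)-X_t(x,U^a(x),b')\big|.$$
Let $B_a(b,\Delta)\subset\mathcal A$ be its closed ball of radius $\Delta$ about $b$. Put $C_1=(2r+1)(1+\ell)^H$.

**Lemma 2 (Deterministic selection).** *Under Assumption 1, for every probability vector $\nu$ on $\mathcal A$ and every $\Delta>0$, there is $a\in\mathcal A$ such that, for all $b\in\mathcal A$,*
$$D_a(a,b)>C_1\Delta\quad\Longrightarrow\quad\nu(B_a(b,\Delta))\le1-1/N.$$

This is the central step, proved in Appendix B. At each time, the nearly unanimous predictions are determined by at most $r$ of them. Some model therefore agrees with all such predictions throughout the horizon. If that model is refuted, the observed outcome cannot have been nearly unanimous.

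**Lemma 3 (Randomized selection).** *Let Assumption 1 hold, let $\gamma>0$, and put $\Delta=4(\lceil1/\gamma\rceil+1)\delta$. For each strictly positive probability vector $p$ on $\mathcal A$, there is a distribution $\eta$ on $\mathcal A$ such that every $b\in\mathcal A$ satisfies*
$$\mathbb E_{a\sim\eta}\left[\ln\frac1{p(B_a(b,2\delta))}-\kappa_1\mathbf 1\{D_a(a,b)>C_1\Delta\}\right]\ge-\gamma.\tag{8}$$

Appendix C contains the proof.

## 4. Controllers with guaranteed stability

### 4.1 Controller design

**Algorithm 1.** At each block $j$:

1. Measure $x=x_{jH}$. If $x=0$, apply zero inputs and go to step 4.
2. Select $a_j$ by Lemma 2, with $\nu=p_j$ and $\Delta=2\delta$.
3. Apply the plan $U^{a_j}(x)$ for $H$ steps.
4. Update the weights by (5) and (6).

The randomized version instead draws $a_j$ from the lexicographically first distribution satisfying (8), with $p=p_j$. Neither version adds a probing signal.

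### 4.2 Stability analysis

**Theorem 1.** *Let Assumption 1 hold, and let $h\ge0$ and $\lambda>R(\varphi_0(h))$. There are $\varepsilon,\delta,\sigma>0$, depending only on $r,H,M,\rho,\Lambda,h,\lambda$, with the following property. For every sequence satisfying Assumption 2 and $h_\varepsilon(\theta)\le h$, Algorithm 1 guarantees (4) for all initial states and all residuals satisfying (2).*

The proof is in Appendix D. Since $R(\varphi_0(h))<1$ exactly when $h<h^*$, the theorem gives ISS below the threshold. At zero entropy every rate $\lambda>\rho$ is attainable, whatever the value of $\Lambda$.

**Theorem 2.** *Let Assumption 1 hold, and let $h\ge0$ and $\lambda>R(\varphi_1(h))$. The parameters of the randomized algorithm can be chosen so that*
$$\limsup_{j\to\infty}|x_{jH}|^{1/j}\le\lambda\quad\text{almost surely}.$$
*This holds for every initial state, every sequence fixed in advance that satisfies Assumption 2 and $h_\varepsilon(\theta)\le h$, and all causally generated residuals satisfying (2) with $d_k=0$.*

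The proof is in Appendix E.

The dictionary can be dispensed with if one accepts a smaller entropy margin. Let $\mathcal F$ consist of all $M$-Lipschitz maps $F:\mathbb R^{n+m}\to\mathbb R^n$ such that $F(0)=0$ and, for every $v$, $F(sv)/s$ converges both as $s\downarrow0$ and as $s\to\infty$. This includes all $M$-Lipschitz ReLU networks vanishing at zero, of any width and depth. Define words, admissibility and entropy as before, using the distance $\sup_{v\neq0}|F(v)-F'(v)|/|v|$.

**Proposition 1.** *For each $\lambda>\rho$ there are $h,\varepsilon>0$ and a deterministic controller, depending only on $n,m,H,M,\rho,\Lambda,\lambda$, that guarantees (4) for every plant*
$$x_{k+1}=F_k(x_k,u_k)+e_k,\qquad F_k\in\mathcal F,$$
*with admissible words, $h_\varepsilon\le h$, and residuals satisfying (2).*

The proof is in Appendix F. A Lipschitz bound alone does not suffice for adaptive stabilization, even for time-invariant plants [19].

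**Remark 3.** These results concern what feedback can achieve. The algorithms use a large net and an infinite mixture, and we make no claim of computational efficiency. The constant $C$ in (4) includes the cost of learning the pattern and may be very large.

## 5. An extremal system

### 5.1 Construction

One plant, with three states and one input, gives both converse theorems. For $\alpha=1,\dots,N$, define
$$\psi_\alpha(\xi,s)=\max\big\{0,\ |\xi|-2\big|Ns-\alpha|\xi|\big|\big\}.$$
At most one of these functions is positive at any point. Moreover, $\psi_\alpha\le|\xi|$, with equality at $s=\alpha|\xi|/N$.

Write $x=(x^1,x^2,x^3)$ and $t=k\bmod H$. Set $(\xi,s)=(|x|,u)$ if $t=0$, and $(\xi,s)=(x^2,x^3)$ otherwise. For $i=1,\dots,r$, define
$$f=\begin{cases}(\Lambda|x|,\,|x|,\,u),&t=0,\\ x,&0<t<H-1,\\ (x^1,0,0),&t=H-1,\end{cases}\qquad g_i=-(\Lambda-\rho)\,\psi_{tr+i}(\xi,s).\tag{9}$$
Assumption 1 holds for some $M\ge\sqrt r$ depending only on $r,H,\Lambda$.

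Let $\mathcal V=\{\vartheta\in[0,1]^N:\max_\alpha\vartheta_\alpha=1\}$. Associate with $\vartheta\in\mathcal V$ the word whose $t$-th matrix has first row $(\vartheta_{tr+1},\dots,\vartheta_{tr+r})$ and other rows zero.

The first input $u$ of a block *tests* the index $q$ for which $\psi_q(|x|,u)>0$. If there is no such index, set $q=1$. The later inputs have no effect, and the block ends at
$$\big(\Lambda|x|-(\Lambda-\rho)\,\vartheta_q\,\psi_q(|x|,u),\ 0,\ 0\big).\tag{10}$$
Three properties follow.

- All these words are admissible, and each block multiplies $|x|$ by at least $\rho$.
- If $\vartheta_q=0$, the test *fails* and the multiplier is $\Lambda$.
- The trajectory during the block depends on $\vartheta$ only through $\vartheta_q$.

The controller thus commits to one of $rH$ combinations of a time and an observable, and observes only that coefficient.

### 5.2 Deterministic feedback

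**Theorem 3.** *Consider (9) with $e_k=0$ and $x_0\ne0$. Let $h\ge0$ and $0<\lambda<R(\varphi_0(h))$. For every deterministic controller there is a sequence satisfying Assumption 2, with $h(\theta)\le h$, such that $|x_{jH}|/\lambda^j\to\infty$.*

The proof is in Appendix G. Together with Theorem 1, this settles the first objective.

**Corollary 1.** *Fix $r,H,\rho,\Lambda,h$. Over the class defined by Assumptions 1 and 2 and $h(\theta)\le h$, with $n,m,M$ arbitrary, the infimal rate in (4) that deterministic feedback can guarantee is $R(\varphi_0(h))$. A rate $\lambda<1$ can be guaranteed if and only if $h<h^*$.*

For fixed $\rho$ and $\Lambda$, the threshold has order $1/(rH^2)$. Particular plants may tolerate more.

### 5.3 A prescribed exosystem

Theorem 3 chooses the variation to defeat the controller. The next theorem shows that every source of positive entropy imposes a cost, even when the source is known.

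**Theorem 4.** *Let $(\Omega,T)$ be any exosystem with $h=h_{\rm top}(T)\in(0,\infty]$, and let*
$$\lambda<R\big((1-1/N)\varphi_1(h)\big).$$
*There are coefficients of the form (3) for the plant (9), satisfying Assumption 2 for every $\omega$, with the following property. For every randomized controller and every $x_0\ne0$, some $\omega$ gives*
$$\limsup_{j\to\infty}|x_{jH}|^{1/j}>\lambda$$
*with positive probability. This holds with $e_k=0$, even if the controller knows $T$ and the function $\Theta$.*

The proof is in Appendix H. By Theorems 2 and 4, the best almost-sure rate that can be guaranteed for plants driven by $T$ lies between $R((1-1/N)\varphi_1(h))$ and $R(\varphi_1(h))$. The gain in tolerable entropy over Theorem 1 is the factor $\kappa_1/\kappa_0\sim\ln N$.

**Corollary 2.** *For an exosystem $(\Omega,T)$, consider all plants driven by it that satisfy Assumptions 1 and 2 for every $\omega$, with any constants. The following are equivalent.*

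1. *$h_{\rm top}(T)=0$.*
2. *For each such plant and each $\lambda>\rho$, a deterministic controller that knows none of $T,\Theta,\omega$ achieves (4) for some $\varepsilon>0$.*
3. *For each such plant with $e_k=0$, some randomized controller that does not observe $\omega$ achieves $x_k\to0$ almost surely, for every $\omega$ and $x_0$.*

Indeed, Theorem 1 shows that the first statement implies the second, which implies the third. If $h_{\rm top}(T)>0$, take $\Lambda$ so large that Theorem 4 applies with $\lambda=1$. The third statement then fails.

## 6. Conclusion

For the nonlinear class studied here, the worst-case limit of adaptation is set by the entropy of the variation, with no restriction on its speed. A well-chosen model makes each failure reveal at least $\ln(rH/(rH-1))$ nats of information, and some plants reveal no more. This gives the exact deterministic threshold. Two questions remain open: closing the factor $N/(N-1)$ for randomized feedback, and approaching either limit with an efficient algorithm.

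## Appendix A. Proof of Lemma 1

Choose $L$ with $\mathcal N(L,\varepsilon)\le e^{(Hh+\sigma)L}$. From each set of a minimal cover, take a string occurring in $\theta$ and round its words to $\mathcal A$. This gives $W\subset\mathcal A^L$ with $|W|\le e^{(Hh+\sigma)L}$. Every length-$L$ string of $\theta$ is within $2\varepsilon$ of a member of $W$. Define $b_i,b_{i+1},\dots$ by approximating consecutive length-$L$ strings, starting at block $i$.

Fix $j>i$. Let $P_l$ be the $\pi_l$-probability of the prefix $(b_l,\dots,b_{j-1})$, so that $P_j=1$. The set $W$ occurs in the enumeration, and $\pi_i\ge(1-e^{-\sigma})\pi_0$. Hence
$$P_i\ge c\,|W|^{-(j-i)/L}$$
with $c>0$ independent of $i$, $j$ and the observations.

If $P_l>0$ and $b_l\in S_l$, then $Z_l\ge P_l>0$, and (6) gives $P_{l+1}\ge e^{-\sigma}P_l/Z_l$. Multiplying these inequalities yields
$$\prod_{l=i}^{j-1}Z_l\ge c\,e^{-(Hh+2\sigma)(j-i)}.$$
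This is (7). Only countability of $\mathcal A$ was used. ∎

## Appendix B. Proof of Lemma 2

Put $\beta=(1+\ell)\Delta|x|$. For $0\le t<H$, consider the finite set of regressors
$$\mathcal G_t=\big\{g\big(X_t(x,U^a(x),b),\,U^a_t(x),\,t\big):a,b\in\mathcal A\big\}.$$
Call $v\in\mathcal G_t$ *agreed* if, for some $y\in\mathbb R^n$, the set $\{b:|\Theta^b_tv-y|\le\beta\}$ has $\nu$-mass greater than $1-1/N$. Fix one such *witness set* for each agreed vector.

For each $t$, choose among the agreed vectors a basis of their span with maximal volume. It has at most $r$ elements. By Cramer's rule, every agreed vector has coefficients of absolute value at most one in this basis.

Over all $t$, the basis vectors have at most $rH=N$ witness sets. Each complement has mass less than $1/N$, so these sets share an element $a$. We show that this $a$ has the required property.

Suppose that $\nu(B_a(b,\Delta))>1-1/N$. Abbreviate $X_t^{b'}=X_t(x,U^a(x),b')$ and $v_t=g(X^b_t,U^a_t(x),t)$. For every word $b'$, the Lipschitz bound gives
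$$\big|X^{b'}_{t+1}-X^b_{t+1}-(\Theta^{b'}_t-\Theta^b_t)v_t\big|\le\ell\,|X^{b'}_t-X^b_t|.\tag{11}$$
Thus $|(\Theta^{b'}_t-\Theta^b_t)v_t|\le\beta$ for all $b'\in B_a(b,\Delta)$, and $v_t$ is agreed.

Since $H\ge2$, we have $r+1\le N$. The ball and the witness sets of the time-$t$ basis therefore share an element $b'$. Both $a$ and $b'$ lie in these witness sets, so $\Theta^a_t-\Theta^{b'}_t$ maps each basis vector to a vector of norm at most $2\beta$. Expanding $v_t$ in the basis gives
$$|(\Theta^a_t-\Theta^b_t)v_t|\le|(\Theta^a_t-\Theta^{b'}_t)v_t|+|(\Theta^{b'}_t-\Theta^b_t)v_t|\le(2r+1)\beta.$$

Apply (11) with $a$ in place of $b'$, starting from $X^a_0=X^b_0$. This yields
$$D_a(a,b)\le(2r+1)(1+\ell)\Delta\sum_{t<H}\ell^t\le C_1\Delta.\qquad∎$$

## Appendix C. Proof of Lemma 3

By the minimax theorem for finite games, it suffices to fix a distribution $\nu$ of $b$ and find one $a$ for which the bracket in (8) has $\nu$-mean at least $-\gamma$.

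Choose $a$ by Lemma 2 for $\nu$ and $\Delta$, and omit the subscript $a$. Put
$$E=\{b:D(a,b)>C_1\Delta\},\qquad I=\mathbb E_{b\sim\nu}\ln\frac1{p(B(b,2\delta))}.$$
We must show that $I\ge\kappa_1\nu(E)-\gamma$.

*Case 1: $\nu(B(b,4\delta))\le1/2$ for all $b\in E$.* If $b\in B(b',2\delta)$, then $B(b',2\delta)\subset B(b,4\delta)$. Summing only over $b$ in the support of $\nu$, we get
$$\mathbb E_\nu\frac{p(B(b,2\delta))}{\nu(B(b,4\delta))}=\sum_{b'}p(b')\sum_{b\in B(b',2\delta)}\frac{\nu(b)}{\nu(B(b,4\delta))}\le1.$$
Jensen's inequality now gives
$$I\ge\mathbb E_\nu\ln\frac1{\nu(B(b,4\delta))}\ge\nu(E)\ln2\ge\kappa_1\nu(E).$$

*Case 2: some $b_0\in E$ has $\nu(B(b_0,4\delta))>1/2$.* Among the annuli $\{4i\delta<D(b_0,\cdot)\le4(i+1)\delta\}$, $1\le i\le\lceil1/\gamma\rceil$, choose one of $\nu$-mass at most $\gamma$. Let $s$ and $s'$ be the masses of the regions inside and outside it. Then $s>1/2$ and $s+s'\ge1-\gamma$. Also $s'\ge1/N$ by Lemma 2.

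Let $z=p(B(b_0,(4i+2)\delta))$. A ball of radius $2\delta$ centred in the inner region has $p$-mass at most $z$. One centred in the outer region has $p$-mass at most $1-z$. Therefore
$$I\ge s\ln\frac1z+s'\ln\frac1{1-z}\ge J(s,s'):=s\ln\frac{s+s'}s+s'\ln\frac{s+s'}{s'}.$$
For $s\ge s'$ we have $0\le\partial J/\partial s\le\ln2$. Hence $I\ge J(1-s',s')-\gamma$. Finally, $J(1-s',s')$ is the binary entropy of $s'\in[1/N,1/2]$, which is at least $\kappa_1$. ∎

## Appendix D. Proof of Theorem 1

**Estimates within a block.** Let $x=x_{jH}$, $|U|\le M|x|$ and $\varepsilon\le1$. Since $|x_{k+1}|\le(\ell+1)(|x_k|+|u_k|)+d_k$, there is a constant $C_2=C_2(M,H)$ such that
$$|x_{jH+t}|\le C_2\Big(|x|+\max_{jH\le k<jH+t}d_k\Big),\qquad t\le H.\tag{12}$$

Call the block *quiet* if $x\ne0$ and $d_k\le\varepsilon|x|$ throughout it. If $b$ is within $2\varepsilon$ of $\theta_j$, the error $E_t=|x_{jH+t}-X_t(x,U,b)|$ satisfies
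$$E_{t+1}\le\ell E_t+(2M+1)\varepsilon\big(|x_{jH+t}|+|u_{jH+t}|\big)+d_{jH+t}.$$
In a quiet block it follows that $\max_tE_t\le C_3\varepsilon|x|$, with $C_3=C_3(M,H)$.

Take $\varepsilon=\min\{1,\delta/C_3\}$. When the plan of $a$ is applied in a quiet block, we obtain
$$b\in S_j\subset B_a(b,2\delta),\qquad\frac{|x_{(j+1)H}|}{|x|}\le\delta+\min\{\Lambda,\ \rho+D_a(a,b)\}.\tag{13}$$

**Parameters.** Choose $\gamma>0$ so small that
$$(\rho+\gamma)^{1-\varphi}(\Lambda+\gamma)^{\varphi}\le\lambda,\qquad\text{where }\varphi=\min\{1,(Hh+2\gamma)/\kappa_0\}.\tag{14}$$
Set $\sigma=\gamma$ and $\delta=\gamma/(2C_1+1)$.

**A run of quiet blocks.** Suppose blocks $i,\dots,j-1$ are quiet. The words $b_l$ of Lemma 1 survive by (13), so (7) applies.

Call block $l$ *failed* if $D_{a_l}(a_l,b_l)>2C_1\delta$. In a failed block, Lemma 2 and (13) give $\ln(1/Z_l)\ge\kappa_0$. By (7), at most $\varphi(j-i)+C_\theta/\kappa_0$ of the blocks fail.

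By (13), a failed block multiplies the norm by at most $\Lambda+\gamma$, and any other by at most $\rho+\gamma$. Hence
$$|x_{jH}|\le C_4\lambda^{j-i}|x_{iH}|,\tag{15}$$
with $C_4$ independent of $i$, $j$, the initial state and the residuals.

**Arbitrary disturbances.** Given $j$, take the least $i\le j$ such that blocks $i,\dots,j-1$ are quiet. If $i=0$, use (15) directly. Otherwise block $i-1$ is not quiet, and (12) gives
$$|x_{iH}|\le C_2(1+1/\varepsilon)\max_{(i-1)H\le k<iH}d_k.$$
Together with (15), this proves (4) at multiples of $H$. Estimate (12) extends it to all times. ∎

## Appendix E. Proof of Theorem 2

Choose $\gamma$ so that the inequality in (14) holds with $\varphi=\min\{1,(Hh+3\gamma)/\kappa_1\}$. Set $\sigma=\gamma$. With $\Delta$ as in Lemma 3, choose $\delta$ so that $C_1\Delta+\delta\le\gamma$. Choose $\varepsilon$ as in Appendix D.

If a block starts at zero, the state remains zero. All earlier blocks are quiet. Take the deterministic words $b_j$ of Lemma 1 with $i=0$. Let $Y_j$ be the bracket in (8) evaluated at $p_j,a_j,b_j$, and put $Y_j=0$ if $x_{jH}=0$.

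Since $p_j\ge(1-e^{-\sigma})p_0$ and $p_0$ is strictly positive, the $Y_j$ are uniformly bounded. Lemma 3 gives $\mathbb E[Y_j\mid\text{past}]\ge-\gamma$. By the strong law for bounded martingale differences,
$$\sum_{l<j}Y_l\ge-\gamma j-o(j)\quad\text{almost surely}.$$

Consider a path on which no block starts at zero. Let $K_j$ count the blocks $l<j$ with $D_{a_l}(a_l,b_l)>C_1\Delta$. By (13) and (7),
$$\kappa_1K_j\le\sum_{l<j}\ln\frac1{Z_l}-\sum_{l<j}Y_l\le(Hh+3\gamma)j+o(j).$$
Thus $\limsup K_j/j\le\varphi$. The counted blocks have multipliers at most $\Lambda+\gamma$, and the others at most $\rho+\gamma$. The choice of $\gamma$ completes the proof. ∎

## Appendix F. Proof of Proposition 1

Let $\mathbb S$ be the unit sphere of state-input pairs. For $F\in\mathcal F$, the maps $v\mapsto F(sv)/s$ are $M$-Lipschitz, so their limits are uniform on $\mathbb S$. Hence $\mathcal F$ embeds isometrically in the separable space $C([0,\infty]\times\mathbb S,\mathbb R^n)$. For every $\varepsilon$, the admissible words therefore have a countable $\varepsilon$-net $\mathcal A$, and Lemma 1 applies.

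Fix $\gamma>0$ with $\rho+\gamma<\lambda$, and put $\delta=\gamma/2$. Partition $\{|U|\le M\}$ into $N'\ge2$ cells. Make them so small that moving $U/|x|$ within one cell changes $X_H(x,U,b)$ by at most $\delta|x|$, for every word $b$. The number $N'$ depends only on $m,H,M,\gamma$.

In block $j$, some cell contains the normalized plans $U^b(x)/|x|$ of a set of words of $p_j$-mass at least $1/N'$. Apply $|x|$ times a fixed point of that cell, and update by (5) and (6).

Each word in this set predicts a final norm at most $(\rho+\delta)|x|$. If the actual final norm exceeds $(\rho+\gamma)|x|$, all these words are eliminated, so $Z_j\le1-1/N'$. Call such a block failed.

Choose $\varepsilon$ as in Appendix D. The error estimates there remain valid. In quiet blocks, therefore, the words of Lemma 1 survive and the multiplier is at most $\Lambda+\gamma$. By (7), a run of $j-i$ quiet blocks contains at most
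$$\frac{C_\theta+(Hh+2\sigma)(j-i)}{\ln(N'/(N'-1))}$$
failed blocks. For sufficiently small $h,\sigma>0$, this gives (15). The last step of Appendix D then gives (4). ∎

## Appendix G. Proof of Theorem 3

If $h=0$, use any constant $\vartheta\in\mathcal V$, since every multiplier is at least $\rho$. Otherwise choose $0<\varphi<\varphi_0(h)$ with $R(\varphi)>\lambda$. For a large integer $P$, put $L=\lceil\varphi P\rceil$.

Draw $Q=\lceil e^{\kappa_0L}(1+L\ln N)\rceil$ independent uniform codewords from $\{1,\dots,N\}^L$. For a fixed string $q$, the probability that no codeword differs from $q$ in every position is
$$(1-e^{-\kappa_0L})^Q\le e^{-1}N^{-L}.$$
By a union bound, there is a code that contains such a codeword for every $q$.

Identify an index $\alpha$ with the $\alpha$-th unit vector in $\mathcal V$. Divide the blocks into periods of length $P$. In each period, use a codeword for the first $L$ blocks and the index $1$ for the rest.

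Any such sequence contains at most $PQ^{L'/P+2}$ distinct strings of length $L'$. Its entropy is therefore at most $\ln Q/(PH)$. This tends to $\varphi\kappa_0/H<h$ as $P\to\infty$, so fix $P$ for which it is at most $h$.

Choose the codewords successively. At the start of a period, simulate the controller for $L$ blocks, assuming that every test fails. This determines its tests $q_1,\dots,q_L$. Choose a codeword that differs from them in every position. By the third property in Section 5.1, the actual trajectory equals the simulated one.

Each period thus multiplies the norm by at least $\Lambda^L\rho^{P-L}\ge R(\varphi)^P$. Every single block has multiplier at least $\rho$, so $|x_{jH}|/\lambda^j\to\infty$. ∎

## Appendix H. Proof of Theorem 4

We use two classical results.

- *Variational principle* [20]. For a homeomorphism of a compact metric space, the topological entropy is the supremum of the entropies of its ergodic invariant Borel probability measures. Also, $h_{\rm top}(T^k)=k\,h_{\rm top}(T)$ for $k\ge1$.
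- *Sinai's factor theorem* [21]. If an invertible ergodic system on a standard probability space has entropy at least $\ln Q$, then some measurable function into $\{1,\dots,Q\}$ has independent, uniformly distributed iterates.

Choose $0<\varphi<\varphi_1(h)$ and $0<\gamma<1/10$ such that
$$\varphi(\kappa_1+\gamma)<Hh,\qquad R(\varphi')>\lambda,\qquad\text{where }\varphi'=\varphi(1-1/N-5\gamma).$$
Again put $L=\lceil\varphi P\rceil$ with $P$ large, and identify indices with unit vectors.

**Step 1: a code that resists adaptive testing.** Draw $Q=\lceil e^{(\kappa_1+\gamma)L}\rceil$ independent uniform codewords $w^1,\dots,w^Q\in\{1,\dots,N\}^L$.

A *transcript* lists $L$ tests and their outcomes. A uniform string is consistent with a given transcript having $s$ successes with probability $(1-1/N)^L(N-1)^{-s}$. Call the transcript *ordinary* if
$$s\le L\Big(\frac1N+\frac{\gamma}{2\ln N}\Big).$$
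For an ordinary transcript this probability is at least $e^{-(\kappa_1+\gamma/2)L}$. The expected number of consistent codewords is thus at least $e^{\gamma L/2}$.

By the Chernoff bound, this number falls below $1-\gamma$ times its mean with probability at most $\exp(-\gamma^2e^{\gamma L/2}/2)$. There are at most $(2N)^L$ transcripts. For large $L$, we can therefore fix a code for which this happens for no ordinary transcript.

Against a uniform string, the number of successes of any deterministic adaptive strategy is binomial with parameters $L$ and $1/N$. For large $L$, its transcript is ordinary with probability at least $1-\gamma$. Against a uniformly chosen codeword, it is then ordinary with probability at least $1-2\gamma$. Hence every strategy has, in expectation, at least
$$L(1-1/N-3\gamma)\tag{16}$$
failures.

**Step 2: generating the code from the exosystem.** Fix $P$ large enough for Step 1 and for $\ln Q<PHh$. Put $\tilde T=T^{PH}$. The two cited results give a $\tilde T$-invariant probability measure $\mu$ and a Borel map $c:\Omega\to\{1,\dots,Q\}$ such that the variables $c_i=c\circ\tilde T^i$ are independent and uniform.

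**Step 3: a continuous version that reveals little more.** We construct a continuous map $V:\Omega\to\mathcal V^L$, with discrete law under $\mu$, such that
$$\mu(V\ne w^c)\le\gamma,\qquad\mathrm{Ent}(V\mid c)\le\gamma^2.\tag{17}$$

Let $\tau>0$. Choose compact subsets of the level sets of $c$ with total measure at least $1-\tau$. Fix a codeword position, and let $E_\alpha$ be the union of those compact sets whose codeword has index $\alpha$ in that position. The open sets $\Omega\setminus\bigcup_{\alpha'\ne\alpha}E_{\alpha'}$ cover $\Omega$. Take a subordinate partition of unity and divide it pointwise by its largest component. Doing this in every position gives a continuous map $V':\Omega\to\mathcal V^L$ equal to $w^c$ on the compact sets.

The intermediate values of $V'$ could reveal $\omega$, so we make them discrete. Let $\bar\mu$ be the sum of the laws of the $NL$ coordinates of $V'$. Construct nested sets $I_l\subset(0,1)$, $l\ge0$, with $\bar\mu(I_l)\le\tau2^{-l}$. Here $I_l$ consists of $2^l$ disjoint nondegenerate closed intervals, each containing two intervals of $I_{l+1}$. This is possible because every interval contains subintervals of arbitrarily small $\bar\mu$-measure.

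Let $\Psi$ be the distribution function of a probability measure giving mass $2^{-l}$ to each interval of $I_l$. Then $\Psi$ is continuous, fixes $0$ and $1$, and takes values in $2^{-l}\mathbb Z$ outside $I_l$. Define $V$ by applying $\Psi$ to every coordinate of $V'$.

Let $G$ be the least $l$ such that all coordinates of $V$ lie in $2^{-l}\mathbb Z$, and let $\chi=\mathbf 1\{V\ne w^c\}$. Then $\mu(G>l)\le\tau2^{-l}$, so $\mathbb EG\le2\tau$. Also $\mathbb E\chi\le\tau$. Given $G$, there are at most $2^{NL(G+1)}$ possible values of $V$. Therefore
$$\mathrm{Ent}(V\mid c)\le\mathrm{Ent}(\chi)+\mathrm{Ent}(G)+3\tau NL\ln2.$$
The geometric law maximizes entropy for a given mean, so the right side tends to zero with $\tau$. This proves (17).

In period $i$, use $V_i=V(\tilde T^i\omega)$ for the first $L$ blocks and the index $1$ for the rest. For $k=iPH+k'$ with $0\le k'<PH$, we have $\tilde T^i\omega=T^{-k'}(T^k\omega)$. The coefficients thus have the form (3), and they are admissible for every $\omega$.

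**Step 4: the past is of little use.** The stationary process $(c_i,V_i)$ has finite entropy rate at least $\ln Q$. The entropy of one term given any finite past is therefore at least $\ln Q$. By (17),
$$\mathrm{Ent}(c_i\mid V_0,\dots,V_{i-1})\ge\ln Q-\gamma^2.$$
By Pinsker's inequality, the joint law of $c_i$ and $(V_0,\dots,V_{i-1})$ is within total variation distance $\gamma$ of the product of its marginals.

Draw $\omega$ from $\mu$, independently of the controller's seed. Given the seed and $V_0,\dots,V_{i-1}$, the controller acts in period $i$ as a deterministic testing strategy. Replacing $V_i$ by $w^{c_i}$ changes its expected number of failures by at most $\gamma L$. Making $c_i$ independent of the past changes it by at most another $\gamma L$. By (16), the expected number of failures in each period is at least
$$L(1-1/N-5\gamma)\ge\varphi'P.$$

Failure frequencies lie in $[0,1]$. By the reverse Fatou lemma, their limit superior has mean at least $\varphi'$, and so is at least $\varphi'$ with positive probability. By Fubini's theorem, this holds with positive probability over the seed for some fixed $\omega$. On that event, (10) gives
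$$\limsup_{j\to\infty}|x_{jH}|^{1/j}\ge R(\varphi')>\lambda.\qquad∎$$

## References

[1] H. Zhang, Y. Ren, Z. Duan, Z. Sun, G. Chen. Deep Koopman iterative learning and stability-guaranteed control for unknown nonlinear time-varying systems. arXiv:2601.21230, 2026.

[2] M. Korda, I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 2018.

[3] W. Hao, B. Huang, W. Pan, D. Wu, S. Mou. Deep Koopman learning of nonlinear time-varying systems. *Automatica*, 159, 2024.

[4] M. Lazar. Adaptive Koopman predictive control without persistent excitation via matrix normal invariant priors. arXiv:2611.20355, 2026.

[5] R. H. Middleton, G. C. Goodwin. Adaptive control of time-varying linear systems. *IEEE Trans. Automatic Control*, 33, 1988.

[6] G. Battistelli, J. P. Hespanha, E. Mosca, P. Tesi. Model-free adaptive switching control of time-varying plants. *IEEE Trans. Automatic Control*, 58, 2013.

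[7] J. Yu, V. Gupta, A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.

[8] M. Bartos, J. Köhler, F. Dörfler, M. N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025.

[9] M. Yu, D. Huang. Discrete-time adaptive learning control for parametric uncertainties with unknown periods. *Proc. IEEE Conference on Decision and Control*, 2013.

[10] F. Xue, L. Guo, M. Huang. Towards understanding the capability of adaptation for time-varying systems. *Automatica*, 37, 2001.

[11] G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automatic Control*, 49, 2004.

[12] D. Ho, H. M. Le, J. C. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. *Proc. AISTATS*, 2021.

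[13] M. Feder, N. Merhav, M. Gutman. Universal prediction of individual sequences. *IEEE Trans. Information Theory*, 38, 1992.

[14] M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[15] P. Auer, P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[16] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 74, 2008.

[17] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Machine Learning Research*, 17, 2016.

[18] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[19] L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control*, 45, 2000.

[20] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

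[21] Ya. G. Sinai. On a weak isomorphism of transformations with invariant measure. *Matematicheskii Sbornik*, 63, 1964.
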